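# A Short Proof of the Bounded Perturbation Resilience of the Adaptive Projected Subgradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Fink, Cavalcante, and Stańczak for the perturbed adaptive projected subgradient method (APSM) in an arbitrary real Hilbert space. The proof rests on one telescoping inequality. Its only tools from convex analysis are the subgradient inequality and the nonexpansivity of projections. Boundedness, asymptotic optimality, and strong convergence are obtained under the original assumptions. The last assertion of the theorem, which locates the limit, is false as printed, as we show by an example on the real line. We prove that it holds, with one assumption fewer, if its growth condition is imposed at the perturbed points. The printed form holds if there are bounded subgradients at the iterates.**

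## I. Introduction

Many adaptive estimation tasks call for a point in a convex set at which a whole stream of convex losses is small. The adaptive projected subgradient method (APSM) of Yamada and Ogura [1] treats such tasks by taking one Polyak step [2] for each loss. In superiorization [3], the iterates are also displaced by summable perturbations that serve a secondary objective, so one needs to know which guarantees survive these displacements. For the APSM, this question is the subject of [4, Theorem 2]. Its four parts concern (a) quasi-Fejér monotonicity, (b) asymptotic optimality, (c) strong convergence, and (d) the location of the limit.

Our first aim is to simplify the proof of this theorem. We measure the decrease in squared distance from the *perturbed point* to the next iterate, rather than from one iterate to the next. As a function of the reference point, this decrease is affine. On the solution set it is nonnegative, with no error term, and summable. These properties reduce strong convergence to a question about the sign of one real sequence.

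Our second aim is to settle part (d). Its printed form cannot be proved, because Section III gives a counterexample. We prove a corrected form, which contains the printed one in the absence of perturbations. Parts (a)–(c) need no correction.

### A. Relation to Existing Convergence Proofs

The proof in [4] adapts that of [1]. It passes through two propositions on quasi-nonexpansive mappings, a lemma on projections onto linear varieties, and an auxiliary strong convergence theorem. It also invokes results on compositions of attracting mappings, on quasi-Fejér sequences [5], and on recursive inequalities. For part (d), and for a geometric step that traps the iterates in two small balls, it refers to [1]. The extension of the APSM in [6] likewise quotes the strong convergence theorem of [1].

None of these results is used below. Inequality (5) replaces the estimates of perturbation terms, which in [4] must hold uniformly on bounded sets. The Pythagorean identity replaces the geometric step. Attracting mappings are not needed, because the step lengths can be bounded directly.

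Several ideas in our proof are known:

- The lower bound in (5) is Polyak's estimate [2]. Adding the tail of an error series to obtain a monotone sequence is a standard device; see, e.g., [7, Example 3.8].
- Testing a Fejér inequality on a ball is Raĭk's argument [8, Proposition 5.10]. Versions for relative interiors appear in [1, Lemma 1], [4, Lemma 1], and [9, Corollary 4.7].
- The observation that vanishing steps cannot alternate between two candidate limits is used in [1] and [4]. In finite dimensions, [10, Theorem 2.8] obtains convergence of Fejér sequences in this situation from the connectedness of the cluster set.
- The use in (d) of the segment joining the limit to an interior point goes back to [1].

### B. Preliminaries and Notation

We work in a real Hilbert space $\mathcal H\neq\{\mathbf 0\}$, and all limits in $\mathcal H$ are strong. We write $\mathbb N=\{0,1,\dots\}$, and $d(\mathbf x,\mathcal C)$ for the distance from $\mathbf x$ to a set $\mathcal C$. A hyperplane is a translate of $\{\mathbf e\}^\perp$, where $\|\mathbf e\|=1$. For sets $\mathcal C_n\subset\mathcal H$, we put $\liminf_n\mathcal C_n:=\bigcup_n\bigcap_{k\ge n}\mathcal C_k$. An overbar denotes closure.

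**Fact 1** [8, Chapters 3 and 4]. The projector $P_{\mathcal C}$ onto a nonempty closed convex set $\mathcal C$ is well defined, and $(\forall\mathbf x,\mathbf y\in\mathcal H)$ $\|P_{\mathcal C}(\mathbf x)-P_{\mathcal C}(\mathbf y)\|\le\|\mathbf x-\mathbf y\|$.

**Fact 2** [8, Chapter 16]. If $f:\mathcal H\to\mathbb R$ is continuous and convex, then at every $\mathbf x\in\mathcal H$ it has a subgradient $\mathbf g\in\partial f(\mathbf x)$, i.e., a vector with
$$(\forall\mathbf y\in\mathcal H)\quad f(\mathbf x)\le f(\mathbf y)+\langle\mathbf x-\mathbf y,\mathbf g\rangle. \tag{1}$$

**Definition 1.** The vectors $(\beta_n\mathbf y_n)_{n\in\mathbb N}$ are *bounded perturbations* if the $\beta_n$ are nonnegative and summable and $(\mathbf y_n)_{n\in\mathbb N}$ is bounded.

**Definition 2** [5]. A sequence $(\mathbf x_n)_{n\in\mathbb N}$ is *quasi-Fejér of Type-I* relative to a nonempty set $\mathcal S$ if there are summable $\gamma_n\ge0$ such that $(\forall\mathbf u\in\mathcal S)(\forall n\in\mathbb N)$ $\|\mathbf x_{n+1}-\mathbf u\|\le\|\mathbf x_n-\mathbf u\|+\gamma_n$.

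## II. Bounded Perturbation Resilience of the APSM

This section states the key inequality (Proposition 1) and the convergence theorem (Theorem 1). The setting is that of [4].

Let $(\Theta_n:\mathcal H\to[0,\infty))_{n\in\mathbb N}$ be continuous and convex, and let $\mathcal K\subset\mathcal H$ be nonempty, closed, and convex. Denote by $\Omega_n$ the set of minimizers of $\Theta_n$ over $\mathcal K$, and assume that
$$(\forall n\in\mathbb N)\ \ \inf_{\mathbf x\in\mathcal K}\Theta_n(\mathbf x)=0\qquad\text{and}\qquad\Omega:=\bigcap_{n\in\mathbb N}\Omega_n\ne\emptyset. \tag{2}$$
Thus $\Omega_n=\mathcal K\cap\mathcal L_n$, where $\mathcal L_n:=\{\mathbf x\in\mathcal H\mid\Theta_n(\mathbf x)\le0\}$ is nonempty, closed, and convex.

Fix $\mathbf x_0\in\mathcal K$, relaxation parameters $\lambda_n\in[0,2]$, and bounded perturbations $(\beta_n\mathbf y_n)_{n\in\mathbb N}$. At step $n$, the perturbed APSM forms $\mathbf z_n:=\mathbf x_n+\beta_n\mathbf y_n$, selects any $\mathbf g_n\in\partial\Theta_n(\mathbf z_n)$, and computes
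$$\mathbf x_{n+1}:=P_{\mathcal K}(\mathbf z_n-\lambda_ns_n\mathbf d_n). \tag{3}$$
Here $s_n:=\Theta_n(\mathbf z_n)/\|\mathbf g_n\|$ and $\mathbf d_n:=\mathbf g_n/\|\mathbf g_n\|$ if $\mathbf g_n\ne\mathbf 0$. Otherwise, $s_n:=0$ and $\mathbf d_n:=\mathbf 0$.

We track the quantity
$$(\forall\mathbf u\in\mathcal H)\quad D_n(\mathbf u):=\|\mathbf z_n-\mathbf u\|^2-\|\mathbf x_{n+1}-\mathbf u\|^2. \tag{4}$$

**Proposition 1.** *Let $\mathbf u\in\Omega$ and $r_n:=\|\mathbf x_n-\mathbf u\|+\sum_{k\ge n}\beta_k\|\mathbf y_k\|$. Then*
$$(\forall n\in\mathbb N)\quad 0\le\lambda_n(2-\lambda_n)s_n^2\le D_n(\mathbf u)\le r_n^2-r_{n+1}^2. \tag{5}$$
*In particular, $\sum_nD_n(\mathbf u)<\infty$, and $(\|\mathbf x_n-\mathbf u\|)_{n\in\mathbb N}$ converges.*

*Proof:* See Appendix A.

The next definition lets us treat the perturbed points, the iterates, and their limit at once.

**Definition 3.** A sequence $(\mathbf w_n)_{n\in\mathbb N}$ is *admissible* for $\hat{\mathbf u}\in\mathcal H$ if $\mathbf w_n\to\hat{\mathbf u}$ and there is a bounded sequence of subgradients $\mathbf g_n'\in\partial\Theta_n(\mathbf w_n)$.

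**Theorem 1.** *Assume (2), and let $(\mathbf x_n)_{n\in\mathbb N}$ be given by (3). In (b)–(d), assume also that $(\exists\varepsilon_1,\varepsilon_2>0)(\forall n\in\mathbb N)$ $\lambda_n\in[\varepsilon_1,2-\varepsilon_2]$.*

**(a)** *The sequence $(\mathbf x_n)_{n\in\mathbb N}$ is bounded and quasi-Fejér of Type-I relative to $\Omega$.*

**(b)** *If $(\mathbf g_n)_{n\in\mathbb N}$ is bounded, then $\Theta_n(\mathbf z_n)\to0$.*

**(c)** *Suppose that there are a hyperplane $\mathcal W$, a point $\tilde{\mathbf u}\in\mathcal W$, and $\varepsilon>0$ with $\{\mathbf u\in\mathcal W\mid\|\mathbf u-\tilde{\mathbf u}\|\le\varepsilon\}\subset\Omega$. Then $(\mathbf x_n)_{n\in\mathbb N}$ converges strongly to some $\hat{\mathbf u}\in\mathcal K$.*

*If (i) $(\mathbf g_n)_{n\in\mathbb N}$ is bounded, then $\Theta_n(\mathbf w_n)\to0$ for every sequence admissible for $\hat{\mathbf u}$. In particular, $\Theta_n(\hat{\mathbf u})\to0$ if (i) holds and (ii) there is a bounded sequence of subgradients $\mathbf g_n'\in\partial\Theta_n(\hat{\mathbf u})$.*

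**(d)** *Suppose that (i) holds and that $\Omega$ has an interior point $\tilde{\mathbf u}$. Then $\hat{\mathbf u}:=\lim_n\mathbf x_n$ exists. Let $\mathbf w_n=\mathbf z_n$ or, more generally, let $(\mathbf w_n)_{n\in\mathbb N}$ be any sequence admissible for $\hat{\mathbf u}$. If $(\forall\eta>0)(\forall R>0)(\exists\delta>0)(\forall n\in\mathbb N)$*
$$d(\mathbf w_n,\mathcal L_n)\ge\eta\ \text{ and }\ \|\mathbf w_n-\tilde{\mathbf u}\|\le R\quad\Longrightarrow\quad\Theta_n(\mathbf w_n)\ge\delta, \tag{6}$$
*then $\hat{\mathbf u}\in\overline{\liminf_n\Omega_n}$.*

*Proof:* See Appendix B.

*Remark 1.* Parts (a)–(c) contain [4, Theorem 2(a)–(c)]. The statement of [4, Theorem 2(d)] assumes (i), (ii), and the growth condition (6) with $\mathbf w_n=\mathbf x_n$. Theorem 1(d) gives its conclusion, under (i), in each of the following cases:

1. Condition (6) holds at the points $\mathbf z_n$, where the algorithm evaluates the losses.
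2. Condition (6) holds at the iterates $\mathbf x_n$, and there is a bounded sequence of subgradients $\mathbf g_n'\in\partial\Theta_n(\mathbf x_n)$.
3. Condition (6) holds for the constant sequence $\hat{\mathbf u}$, and (ii) holds.

The first two cases do not require (ii). Without perturbations we have $\mathbf z_n=\mathbf x_n$, so the first case then contains the printed statement.

## III. A Counterexample on the Location of the Limit

For part (d), the authors of [4] refer to the unperturbed proof in [1]. Without perturbations, part (b) supplies $\Theta_n(\mathbf x_n)\to0$. With perturbations it supplies only $\Theta_n(\mathbf z_n)\to0$, and assumptions (i) and (ii) allow $\Theta_n$ to rise steeply between $\mathbf z_n$ and $\mathbf x_n$. The following example shows that the statement itself has to change.

**Proposition 2.** *There is an instance of (3) with $\mathcal H=\mathcal K=\mathbb R$ and $\lambda_n=1$ in which (2), (i), and (ii) hold, $\Omega$ has an interior point, and (6) holds with $w_n=x_n$, but $\lim_nx_n\notin\overline{\liminf_n\Omega_n}$.*

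*Proof:* Put $q_n:=3^{-n-1}$, $\beta_n:=q_n$, $y_n:=-1$, $x_0:=2$, and
$$\Theta_n(x):=\max\Big\{0,\ \ \frac{q_nx}{2},\ \ x-1-q_n,\ \ \frac{x-1}{q_n}-2\Big\}.$$
Each $\Theta_n$ is continuous, convex, and nonnegative, and it vanishes exactly on $(-\infty,0]$. Hence $\Omega_n=\Omega=(-\infty,0]$.

The table lists the values of the three nonconstant pieces at three points. Since $q_n\le1/3$, the boxed entry is the strict maximum of its row.

| $x$ | $q_nx/2$ | $x-1-q_n$ | $(x-1)/q_n-2$ |
|---|---|---|---|
| $1$ | $\boxed{q_n/2}$ | $-q_n$ | $-2$ |
| $1+2q_n$ | $q_n(1+2q_n)/2$ | $\boxed{q_n}$ | $0$ |
| $1+3q_n$ | $q_n(1+3q_n)/2$ | $2q_n$ | $\boxed{1}$ |

We claim that $x_n=1+3q_n$. This holds for $n=0$. If it holds for $n$, then $z_n=1+2q_n$, and the second row gives $\Theta_n(z_n)=q_n$ and $g_n=1$. Therefore $x_{n+1}=1+q_n=1+3q_{n+1}$.

It follows that $x_n\to\hat u=1$ and that (i) holds. The first row gives $\partial\Theta_n(1)=\{q_n/2\}$, so (ii) holds. The third row gives $\Theta_n(x_n)=1$, so (6) holds for $w_n=x_n$ with $\delta=1$. Nevertheless, $1\notin(-\infty,0]=\overline{\liminf_n\Omega_n}$. ∎

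*Remark 2.* This failure cannot occur for the MIMO detectors in [4, Section III]. There $\mathcal K$ is a compact box and $\Theta_n(\mathbf x)=\max\{\|\mathbf H\mathbf x-\mathbf y\|^2-\rho_n,0\}$, with $\mathbf H$ and $\mathbf y$ fixed. Either $\mathbf 0$ or $2\mathbf H^T(\mathbf H\mathbf x_n-\mathbf y)$ belongs to $\partial\Theta_n(\mathbf x_n)$, so the subgradient bound in the second case of Remark 1 is automatic.

## IV. Conclusion

We derived the convergence guarantees for the perturbed APSM from inequality (5), without operator theory or general results on quasi-Fejér sequences. The first three parts of [4, Theorem 2] hold as stated. The fourth fails as stated, and it becomes true once its growth condition is imposed along an admissible sequence, such as the sequence of perturbed points.

## V. Appendix

### A. Proof of Proposition 1

Since $\Theta_n(\mathbf u)=0$, inequality (1) gives $\langle\mathbf z_n-\mathbf u,\mathbf d_n\rangle\ge s_n$. (Both sides vanish if $\mathbf g_n=\mathbf 0$.) Since $\mathbf u=P_{\mathcal K}(\mathbf u)$, Fact 1 yields
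$$\|\mathbf x_{n+1}-\mathbf u\|^2\le\|\mathbf z_n-\mathbf u-\lambda_ns_n\mathbf d_n\|^2\le\|\mathbf z_n-\mathbf u\|^2-2\lambda_ns_n^2+\lambda_n^2s_n^2.$$
As $\lambda_n\in[0,2]$, this proves the lower bounds in (5). Together with the triangle inequality, they give
$$\|\mathbf x_{n+1}-\mathbf u\|\le\|\mathbf z_n-\mathbf u\|\le\|\mathbf x_n-\mathbf u\|+\beta_n\|\mathbf y_n\|. \tag{7}$$

Write $a:=\|\mathbf z_n-\mathbf u\|$ and $b:=\|\mathbf x_{n+1}-\mathbf u\|$. By (7), we have $0\le a-b\le r_n-r_{n+1}$ and $a+b\le r_n+r_{n+1}$. Multiplying these inequalities gives the upper bound in (5).

Summing (5) yields $\sum_nD_n(\mathbf u)\le r_0^2$. Finally, $(r_n)_{n\in\mathbb N}$ is nonnegative and nonincreasing, and $r_n-\|\mathbf x_n-\mathbf u\|\to0$. Hence $(\|\mathbf x_n-\mathbf u\|)_{n\in\mathbb N}$ converges. ∎

### B. Proof of Theorem 1

**(a)** Inequality (7) is the quasi-Fejér property, with $\gamma_n=\beta_n\|\mathbf y_n\|$. For any $\mathbf u\in\Omega$ the sequence $(\|\mathbf x_n-\mathbf u\|)_{n\in\mathbb N}$ converges, so $(\mathbf x_n)_{n\in\mathbb N}$ is bounded.

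**(b)** For any $\mathbf u\in\Omega$, Proposition 1 gives $\varepsilon_1\varepsilon_2s_n^2\le D_n(\mathbf u)\to0$. Thus, whether or not the subgradients are bounded,
$$s_n\to0. \tag{8}$$
Moreover, $\Theta_n(\mathbf z_n)=s_n\|\mathbf g_n\|$. This also holds if $\mathbf g_n=\mathbf 0$, since (1) then gives $\Theta_n(\mathbf z_n)\le\Theta_n(\mathbf u)=0$. The claim follows.

**(c)** Let $\mathbf e$ be a unit normal of $\mathcal W$, and let $Q$ be the orthogonal projector onto $\{\mathbf e\}^\perp$. Decompose
$$\mathbf x_n=\tilde{\mathbf u}+\mathbf p_n+h_n\mathbf e,\qquad\mathbf p_n:=Q(\mathbf x_n-\tilde{\mathbf u}),\quad h_n\in\mathbb R.$$

If $\mathbf v\perp\mathbf e$ and $\|\mathbf v\|\le\varepsilon$, then $\tilde{\mathbf u}+\mathbf v\in\Omega$. Using (5) and expanding (4), we obtain
$$0\le D_n(\tilde{\mathbf u}+\mathbf v)=D_n(\tilde{\mathbf u})-2\langle\mathbf z_n-\mathbf x_{n+1},\mathbf v\rangle.$$
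Maximizing the inner product over these $\mathbf v$ gives $2\varepsilon\|Q(\mathbf z_n-\mathbf x_{n+1})\|\le D_n(\tilde{\mathbf u})$, and therefore
$$\|\mathbf p_{n+1}-\mathbf p_n\|\le\frac{D_n(\tilde{\mathbf u})}{2\varepsilon}+\beta_n\|\mathbf y_n\|.$$
The right-hand side is summable, so $(\mathbf p_n)_{n\in\mathbb N}$ converges.

By Proposition 1, the sequence $h_n^2=\|\mathbf x_n-\tilde{\mathbf u}\|^2-\|\mathbf p_n\|^2$ then has a limit $\ell\ge0$. Since $\mathbf x_n=P_{\mathcal K}(\mathbf x_n)$, Fact 1 and (8) give
$$|h_{n+1}-h_n|\le\|\mathbf x_{n+1}-\mathbf x_n\|\le\beta_n\|\mathbf y_n\|+2s_n\to0.$$
If $\ell=0$, then $h_n\to0$. If $\ell>0$, then
$$2h_nh_{n+1}=h_n^2+h_{n+1}^2-(h_{n+1}-h_n)^2\to2\ell>0,$$
so the sign of $h_n$ is eventually constant, and again $(h_n)_{n\in\mathbb N}$ converges. Hence $(\mathbf x_n)_{n\in\mathbb N}$ converges to a point $\hat{\mathbf u}$ of the closed set $\mathcal K$, and $\mathbf z_n\to\hat{\mathbf u}$ as well.

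Now assume (i), and let $(\mathbf w_n)_{n\in\mathbb N}$ be admissible for $\hat{\mathbf u}$, with bounded subgradients $\mathbf g_n'$. By (1) and part (b),
$$0\le\Theta_n(\mathbf w_n)\le\Theta_n(\mathbf z_n)+\|\mathbf g_n'\|\,\|\mathbf w_n-\mathbf z_n\|\to0.$$
Assumption (ii) says that the constant sequence $\hat{\mathbf u}$ is admissible, which gives the last claim.

**(d)** Part (c) applies with any hyperplane through $\tilde{\mathbf u}$. Thus $\hat{\mathbf u}\in\mathcal K$ exists, $(\mathbf z_n)_{n\in\mathbb N}$ is admissible by (i), and $\Theta_n(\mathbf w_n)\to0$. Since $(\mathbf w_n)_{n\in\mathbb N}$ is bounded, (6) forces $d(\mathbf w_n,\mathcal L_n)\to0$. Consequently, $\mathbf a_n:=P_{\mathcal L_n}(\mathbf w_n)\to\hat{\mathbf u}$.

Fix $t\in(0,1)$. The points $\mathbf b_n:=\tilde{\mathbf u}+\frac{1-t}{t}(\hat{\mathbf u}-\mathbf a_n)$ converge to the interior point $\tilde{\mathbf u}$, so $\mathbf b_n\in\Omega\subset\mathcal L_n$ for all large $n$. Consider
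$$\mathbf u_t:=(1-t)\hat{\mathbf u}+t\tilde{\mathbf u}=(1-t)\mathbf a_n+t\mathbf b_n.$$
By convexity, the first expression lies in $\mathcal K$, and the second lies in $\mathcal L_n$ for all large $n$. Hence $\mathbf u_t\in\liminf_n\Omega_n$. Letting $t\to0$ gives $\hat{\mathbf u}\in\overline{\liminf_n\Omega_n}$. ∎
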